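# On sampling two-spin models using the two-point connective constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive optimum mixing bounds for Glauber dynamics on the Hard-core and Ising models from the number of self-avoiding walks *between two given vertices*. The growth rate $\kappa$ of this number is at most the connective constant $d$, and it can stay bounded when $d$ does not. For the Hard-core model on bounded degree graphs, we prove $O(n\log n)$ mixing below an explicit threshold $\lambda_c(\kappa,d)$.

(a) For $\kappa=d$ the threshold is $\lambda_c(d)$, the bound of [Efthymiou: arXiv 2024]. For $\kappa<d$ it is strictly larger.

(b) For every $d$, the threshold is at least $(1-O(\kappa^{-2}))\lambda_c(\kappa)$. For integer $\kappa\ge2$, sampling is hard above $\lambda_c(\kappa)$.

(c) Below $\lambda_c(\kappa,\infty)$, the spectral gap is $\Omega(1/n)$ with no bound on the degrees. This covers the uniform distribution on the independent sets of any outerplanar graph.

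We use the Spectral Independence method. The main new ingredient is a vertex ordering, constructed from the two-point bound, along which we reveal the spins.

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph on $n\ge2$ vertices. The *Hard-core model* with fugacity $\lambda>0$ gives each independent set $\sigma$ of $G$ probability $\mu(\sigma)=\lambda^{|\sigma|}/Z$. We ask when Glauber dynamics for $\mu$ has *optimum* mixing time, that is, $O(n\log n)$.

For $z>1$, let $\lambda_c(z)=z^z/(z-1)^{z+1}$. On graphs of maximum degree $\Delta$, Weitz [16] approximates $Z$ in polynomial time for $\lambda<\lambda_c(\Delta-1)$. Above this value there is no FPRAS unless NP = RP [9, 15]. The Spectral Independence method of Anari, Liu and Oveis Gharan [1], as developed by Chen, Liu and Vigoda [5, 6], gives optimum mixing throughout Weitz's regime.

Sinclair, Srivastava, Štefankovič and Yin [14] replaced $\Delta-1$ in Weitz's theorem by the connective constant. Call a self-avoiding walk a *path*, and let $\pi(u,\ell)$ be the number of paths of length $\ell$ that start at $u$. The corresponding result for Glauber dynamics is due to Efthymiou [7, Theorem 1.1]. For fixed $\Delta$ and $k$, he proves optimum mixing when

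$$\lambda\le(1-\varepsilon)\lambda_c(d_k),\qquad d_k=\max_u\pi(u,k)^{1/k}.$$

He also shows that $d_k$ can be replaced by $\|H_{G,k}^N\|_2^{1/N}$, where $H_{G,k}$ is the $k$-non-backtracking matrix, or by the norm of the adjacency matrix $A_G$ [7, Theorems 1.2 and 1.7]. In another direction, Chen, Chen, Chen, Yin and Zhang [3] obtain spectral gap $\Omega(1/n)$ for $\lambda\le(1-\varepsilon)/(|\lambda_{\min}(A_G)|-1)$.

All these parameters are large when walks spread out, even if they never meet again. On a deep $(\Delta-1)$-ary tree, with $k$ and $N$ fixed, each of the criteria requires $\lambda=O(\Delta^{-1/2})$. Yet bounded degree trees have optimum mixing up to a constant fugacity. Efthymiou, Hayes, Štefankovič and Vigoda [8] proved this, and Chen, Yang, Yin and Zhang [4] raised the constant to $e^2$. Their Hard-core arguments rely on the graph being a tree.

Here we obtain a bound for general graphs that is governed by the paths with the *same two endpoints*. Let $\pi(u,v,\ell)$ be the number of paths of length $\ell$ from $u$ to $v$, and let $S_\ell$ be the matrix with these entries. For $K\ge1$ and $1\le\kappa\le d\le\infty$, consider the conditions

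$$\pi(u,v,\ell)\le K\kappa^\ell\qquad\text{for all }u,v\in V,\ \ell\ge0,\tag{1.1}$$

$$\pi(u,\ell)\le Kd^\ell\qquad\text{for all }u\in V,\ \ell\ge0.\tag{1.2}$$

Condition (1.2) is void for $d=\infty$. The *two-point connective constant* of a family of graphs is the infimum of those $\kappa\ge1$ for which the family satisfies (1.1) with a common $K$. For $d>1$, define the following infimum over real $b$:

$$\lambda_c(\kappa,d)=\inf_{1/\kappa<b\le d}\ \frac{(\kappa b)^{b/2}}{(\sqrt{\kappa b}-1)^{b+1}}.\tag{1.3}$$

**Theorem 1.1.** *Let $\varepsilon\in(0,1)$, $\Delta\ge3$, $K\ge1$ and $1\le\kappa\le d\le\infty$, with $d>1$. Let $G$ have maximum degree at most $\Delta$ and satisfy (1.1) and (1.2). Let $\lambda\le(1-\varepsilon)\lambda_c(\kappa,d)$.*

*Then Glauber dynamics for the Hard-core model on $G$ mixes in at most $Cn\log n$ steps, where $C=C(\Delta,K,\kappa,d,\varepsilon)$. The same holds if (1.2) is replaced by*

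$$\|S_\ell\|_2\le K(\kappa d)^{\ell/2}\qquad\text{for all }\ell\ge0.\tag{1.4}$$

The next proposition compares the new threshold with $\lambda_c(\cdot)$.

**Proposition 1.2.**

*(a) For $1<d<\infty$ we have $\lambda_c(d,d)=\lambda_c(d)$, and $\lambda_c(\kappa,d)>\lambda_c(d)$ whenever $\kappa<d$.*

*(b) We have $\lambda_c(\kappa,d)\ge\lambda_c(\kappa,\infty)\ge e/\kappa$, and $\lambda_c(\kappa,\infty)=(1-O(\kappa^{-2}))\lambda_c(\kappa)$ as $\kappa\to\infty$.*

*(c) We have $\lambda_c(1,\infty)>14$ and $\lambda_c(4,\infty)>1$.*

The three bounds of [7] are the case $\kappa=d$ of Theorem 1.1. Cutting a path into pieces of length $k$ gives (1.1) and (1.2) with $K=\Delta^k$ and $\kappa=d=d_k$. If $\|H_{G,k}^N\|_2^{1/N}=\rho>1$, then $\|S_\ell\|_2\le\Delta^k\|H_{G,k}^{\ell-k}\|_2\le\Delta^{k+N}\rho^\ell$ for $\ell\ge k$, which gives (1.1) and (1.4) with $\kappa=d=\rho$. For the adjacency matrix, use $S_\ell\le A_G^\ell$.

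The threshold is close to best possible. For an integer $\kappa\ge2$, graphs of maximum degree $\kappa+1$ satisfy (1.1) and (1.2) with $K=2$ and any $d\ge\kappa$. By [9, 15], polynomial mixing cannot extend beyond $\lambda_c(\kappa)$ unless NP = RP. Hence Theorem 1.1 is sharp up to a factor $1+O(\kappa^{-2})$, uniformly in $d$. We do not know whether this factor can be removed for large $\kappa$.

### 1.1. Results for unbounded degrees

Condition (1.1) does not restrict the degrees. The following result uses no other assumption on the graph.

**Theorem 1.3.** *Let $\varepsilon\in(0,1)$ and $K,\kappa\ge1$. Let $G$ be any graph that satisfies (1.1), and let $\lambda\le(1-\varepsilon)\lambda_c(\kappa,\infty)$.*

*Then Glauber dynamics for the Hard-core model on $G$ has spectral gap at least $c/n$, where $c=c(K,\kappa,\varepsilon)>0$.*

This is the optimum order for the gap. For fixed $\lambda$ it gives mixing time $O(n^2)$. We do not prove $O(n\log n)$ mixing for unbounded degrees.

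**Proposition 1.4.**

*(a) If the non-backtracking matrix $H_{G,1}$ has spectral radius at most $r$, where $r\ge1$, then $\pi(u,v,\ell)\le4(\ell+1)r^\ell$.*

*(b) If $G$ is outerplanar, then $\pi(u,v,\ell)\le4^\ell$.*

For related counts of paths in outerplanar graphs, see Matolcsi and Nagy [13]. By part (a), the two-point connective constant is at most the non-backtracking spectral radius, whenever the latter is at least $1$. It can be smaller by an unbounded factor. For example, $m$ triangles with a common vertex form an outerplanar graph whose non-backtracking spectral radius is $(2m-1)^{1/3}$.

**Corollary 1.5.** *There is an absolute constant $c>0$ such that, on every outerplanar graph and for every $\lambda\le1$, Glauber dynamics has spectral gap at least $c/n$. If the maximum degree is $\Delta$, the mixing time is at most $C(\Delta)\,n\log n$.*

On this class the criteria of [3, 7] require $\lambda=O(\Delta^{-1/2})$. Forests have $\kappa=1$, so our theorems also include the range $\lambda<e^2$ of [4].

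### 1.2. Further results for the Ising model

The Ising model with parameters $\beta,\lambda>0$ weights $\sigma\in\{\pm1\}^V$ by a factor $\lambda$ for each spin $+1$ and a factor $\beta$ for each edge whose ends agree.

**Theorem 1.6.** *Let $G$ have maximum degree at most $\Delta$ and satisfy (1.1) and (1.2), with $d<\infty$. Suppose that $\frac{|\beta-1|}{\beta+1}\le\frac{1-\varepsilon}{\sqrt{\kappa d}}$ for some $\varepsilon\in(0,1)$.*

*Then Glauber dynamics for the Ising model on $G$ mixes in at most $Cn\log n$ steps, where $C=C(\Delta,K,\kappa,d,\varepsilon,\lambda)$.*

Theorem 1.4 of [7] has $d_k$ in place of $\sqrt{\kappa d}$.

*Notation.* We write $N(v)$ for the set of neighbours of $v$, and $N[v]=N(v)\cup\{v\}$. For $U\subseteq V$, let $\mu_U$ be the Hard-core model on $G[U]$ and let $Z(U)$ be its partition function. Put $p(U,u)=\mu_U(u\in\sigma)$, which is $0$ for $u\notin U$. For $f\in\mathbb R^V$, put $\langle f,\sigma\rangle=\sum_{u\in\sigma}f(u)$. Matrix norms are induced $\ell_p$ norms.

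## 2. Approach

For $v\in U$, the *influence* of $v$ on $u$ is

$$\mathcal I_U(v,u)=\mu_U(u\in\sigma\mid v\in\sigma)-\mu_U(u\in\sigma\mid v\notin\sigma).$$

Spectral independence asks for a bound on the largest eigenvalue of $\mathcal I_U$. Equivalently, it asks for a bound on the variances of the linear functions $\langle f,\sigma\rangle$. In [7] this bound comes from norms of influence matrices, to which every path contributes.

*Revealing the spins in order.* We fix an ordering of $V$ and split the variance into martingale increments. This is a classical device for spin systems, see e.g. [11]. When we reach $v$, all earlier vertices are pinned. So only the paths on which $v$ is the earliest vertex carry its influence.

*Choosing the ordering.* Call a path *rising* if it ends at its earliest vertex. A path of length $0$ is rising. After a Cauchy–Schwarz step, the coefficient of $f(u)^2$ in the variance is controlled by the number of rising paths from $u$. In a tree ordered away from its root, there is at most one of each length. We show that (1.1) alone provides an ordering with about $\kappa^\ell$ rising paths of length $\ell$ from each vertex. The ends of the rising paths from $u$ are the *weakly reachable* vertices of Kierstead and Yang [10]. We need to count the paths themselves, with the correct exponential rate.

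*Contraction.* We sum influences in Weitz's tree using Hölder's inequality and a potential function. This scheme comes from [14], and its use for bounding operator norms comes from [7]. We use a different potential, which allows any exponent $s\in(1,2]$. Optimising over $s$ leads to (1.3). For $\kappa=1$, the expression inside (1.3) is the Kesten–Stigum bound of the $b$-ary tree.

*Large degrees.* Marginals can be exponentially small in the degree, and then the variance must be compared with $\sum_up(U,u)f(u)^2$. The recursion deletes vertices, which may inflate these marginals. For each $u$, we stop the recursion as soon as a short rising path leads to $u$, and we show that the inflation up to that point is small.

## 3. Spectral bounds from vertex orderings

Our first result is purely combinatorial.

**Theorem 3.1 (Ordering).** *For $K\ge1$ and $\hat\kappa>\kappa\ge1$, there is $\hat K=\hat K(K,\kappa,\hat\kappa)$ with the following property. Every graph that satisfies (1.1) has a vertex ordering in which, for all $u$ and $\ell$, at most $\hat K\hat\kappa^\ell$ rising paths of length $\ell$ start at $u$.*

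For this ordering, let $M_\ell(v,u)$ be the number of rising paths of length $\ell$ from $u$ to $v$. Then

$$0\le M_\ell\le S_\ell\ \text{ entrywise},\qquad\|M_\ell\|_1=\max_u\sum_vM_\ell(v,u)\le\hat K\hat\kappa^\ell.\tag{3.1}$$

We use (3.1) to prove two variance bounds.

**Theorem 3.2.** *In the setting of Theorem 1.1, there is $C=C(K,\kappa,d,\varepsilon)$ such that for all $U\subseteq V$ and $f\in\mathbb R^V$,*

$$\operatorname{Var}_{\mu_U}\langle f,\sigma\rangle\le C\sum_uf(u)^2.$$

**Theorem 3.3.** *In the setting of Theorem 1.3, there is $C=C(K,\kappa,\varepsilon)$ such that for all $U\subseteq V$ and $f\in\mathbb R^V$,*

$$\operatorname{Var}_{\mu_U}\langle f,\sigma\rangle\le(1+C\sqrt\lambda)\sum_up(U,u)f(u)^2.$$

## 4. Structure of the paper

Section 5 collects the known results we use. Section 6 proves Theorem 3.1. Section 7 sets up the potential function, which we apply in Sections 8 and 9 to prove Theorems 3.2 and 3.3. Section 10 deduces the mixing results. Propositions 1.2 and 1.4 are proved in the appendix.

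## 5. Preliminaries for the analysis

### 5.1. Glauber dynamics and spectral independence

A step of Glauber dynamics picks a uniformly random vertex and resamples its spin given all the others. The mixing time is the number of steps needed to come within total variation distance $1/4$ of $\mu$ from every initial state. The spectral gap is one minus the second largest eigenvalue of the transition matrix.

**Theorem 5.1 ([6]).** *Let $\mu$ be a Hard-core or Ising model on a graph of maximum degree at most $\Delta$. Suppose that, under every pinning, all non-zero single-vertex marginal probabilities are at least $b_0>0$, and all eigenvalues of the influence matrix are at most $\eta_0$. Then the mixing time is at most $C(\Delta,b_0,\eta_0)\,n\log n$.*

The next statement is [3, Theorem 1.16(1) and Lemma 1.18], specialised to the Hard-core model and to the rate function we need.

**Theorem 5.2 ([3]).** *Suppose that for all $\theta\in(0,1]$, $U\subseteq V$ and $f\in\mathbb R^V$, the Hard-core model with fugacity $\theta\lambda$ satisfies*

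$$\operatorname{Var}_{\mu_U}\langle f,\sigma\rangle\le(1+A\sqrt\theta)\sum_up(U,u)f(u)^2.$$

*Then Glauber dynamics with fugacity $\lambda$ has spectral gap at least $e^{-2A}/((1+\lambda)n)$.*

### 5.2. The $T_{\rm SAW}$ construction

We recall the recursions of [16, 5] in a form that deletes vertices. Here and in Section 7, each vertex may have its own fugacity $\lambda_v\in(0,\bar\lambda]$. Let $h(x)=-\log(1-x)$. For $v\in U$,

$$h(p(U,v))=\log\frac{Z(U)}{Z(U\setminus v)}\le\log(1+\bar\lambda),\qquad p(U,u)-p(U\setminus v,u)=p(U,v)\,\mathcal I_U(v,u).\tag{5.1}$$

A *node* is a pair $a=(U_a,v_a)$ with $v_a\in U_a$. List the neighbours of $v_a$ in $U_a$ as $u_1,u_2,\dots$ in any fixed order. The children of $a$ are the nodes $(U_a\setminus\{v_a,u_1,\dots,u_{i-1}\},u_i)$. Thus, in passing to a child, we delete first $v_a$ and then $u_1,\dots,u_{i-1}$. Put

$$p_a=p(U_a,v_a),\qquad\mathcal I_a(u)=\mathcal I_{U_a}(v_a,u),\qquad L_a=\sum_{c\text{ child of }a}h(p_c).$$

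Summing (5.1) over the children of $a$ gives

$$\frac{p_a}{1-p_a}=\lambda_{v_a}e^{-L_a},\qquad\mathcal I_a(u)=\mathbf 1\{u=v_a\}-\sum_{c\text{ child of }a}p_c\,\mathcal I_c(u).\tag{5.2}$$

The descendants of a node $o$ form a finite tree. For a node $a$ at depth $|a|=\ell$, with branch $o=a_0,\dots,a_\ell=a$, put

$$W(a)=\prod_{j=1}^{\ell}p_{a_j},\qquad\Lambda(a)=\sum_{j=0}^{\ell-1}L_{a_j}.$$

The vertices $v_{a_0},\dots,v_{a_\ell}$ form a path in $G[U_o]$, and different nodes give different paths. Iterating (5.2), we get

$$\mathcal I_o(u)=\sum_{a:\,v_a=u}(-1)^{|a|}W(a).\tag{5.3}$$

### 5.3. The variance along an ordering

Fix an ordering $\prec$ of $V$, and reveal $\sigma\sim\mu_U$ in that order. Let $U^v$ be the random set of vertices $u\in U$ such that $u\succeq v$ and no occupied neighbour of $u$ precedes $v$. Given the spins before $v$, the rest of $\sigma$ has law $\mu_{U^v}$. In particular,

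$$\mathbb E\,p(U^v,u)\le p(U,u).\tag{5.4}$$

If $v\in U^v$, let $o=(U^v,v)$ and $D(v)=\sqrt{p_o}\,\big|\sum_uf(u)\mathcal I_o(u)\big|$. Otherwise let $D(v)=0$. The martingale increment of $\langle f,\sigma\rangle$ at $v$ has conditional variance $(1-p_o)D(v)^2$ in the first case and $0$ in the second. Hence

$$\operatorname{Var}_{\mu_U}\langle f,\sigma\rangle\le\sum_v\mathbb E\,D(v)^2.\tag{5.5}$$

Since $v$ precedes every other vertex of $U^v$, each path in $G[U^v]$ that starts at $v$ is the reverse of a rising path.

## 6. Proof of Theorem 3.1 – Orderings from two-point bounds

For $0<t<1/\kappa$, give a path $P$ of length $|P|$ the weight $t^{|P|}$. Let $g_t(u,v)$ be the total weight of the paths from $u$ to $v$, and let $\phi_t(u)=\sum_vg_t(u,v)$. By (1.1),

$$g_t(u,v)\le\frac{K(t\kappa)^{\operatorname{dist}(u,v)}}{1-t\kappa}.\tag{6.1}$$

Write $P[x,y]$ for the part of $P$ from $x$ to $y$, and $P[x,\cdot]$ for the part from $x$ onwards. If $P$ is rising, so is $P[x,\cdot]$.

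Fix an ordering and a map $\omega:V\to V$. Let $r_\ell$ be the maximum, over $u$, of the total weight of the rising paths of length $\ell$ from $u$. A *$(u,\ell)$-pair* $(P,Q)$ consists of a rising path $P$ of length $\ell$ from $u$ to some vertex $w$, and a path $Q$ that starts at $\omega(w)$. Its weight is $t^{|P|+|Q|}$.

The following lemma is a variant of the bubble estimate for self-avoiding walks, see [12].

**Lemma 6.1.** *The $(u,\ell)$-pairs in which $P$ and $Q$ share a vertex have total weight at most $\phi_t(u)\sum_{i=0}^\ell B_i$, where*

$$B_i=\max_x\sum_{P'}t^i\,g_t(\omega(w),x).$$

*The sum is over the rising paths $P'$ of length $i$ from $x$, and $w$ is the end of $P'$.*

*Proof.* Let $x$ be the first vertex along $P$ that lies on $Q$. Then $P[u,x]$ followed by $Q[x,\cdot]$ is a path $P^*$ from $u$. The path $P^*$ and the length $i$ of $P[x,w]$ determine $x$. The pair is determined by $P^*$, $P[x,w]$ and $Q[\omega(w),x]$, and its weight is the product of their weights. Summing over these choices gives the bound. $\square$

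### 6.1. A first ordering

Take $t=1/(3K\kappa)$. Then $g_t(x,x)=1$, and (6.1) gives $g_t(w,x)\le1/2$ for $w\ne x$. Let $\prec_0$ list the vertices by non-increasing $\phi_t$, and let $\omega$ be the identity.

In every pair the two paths share a vertex. Also, $\phi_t(w)\ge\phi_t(u)$ whenever a rising path leads from $u$ to $w$. So Lemma 6.1 gives $r_\ell\le1+\frac12\sum_{i=1}^\ell r_i$, and by induction $r_\ell\le2^\ell$. Therefore

$$\text{at most }(6K\kappa)^\ell\text{ paths of length }\ell\text{ from any vertex are }\prec_0\text{-rising}.\tag{6.2}$$

For $t$ close to $1/\kappa$ this argument fails, because $g_t(w,x)$ can be large when $w$ is near $x$. We use $\prec_0$ to handle such nearby vertices.

### 6.2. The final ordering

Choose $t<1/\kappa$ and $\eta\in(0,1)$ with $t(1-\eta)\ge1/\hat\kappa$. Put $q=t\kappa$, and choose an integer $R$ with $Kq^R/(1-q)\le\eta$. In this subsection, $C$ denotes constants that depend only on $K,\kappa,\hat\kappa$.

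Let $A(v)$ be the set of ends of the $\prec_0$-rising paths from $v$ of length at most $R$. Then $v\in A(v)$, and (6.2) gives $|A(v)|\le m$ for a constant $m$. Let $\prec_1$ list the vertices by non-increasing $\phi_t$. Define

$$\omega(w)=\text{the }\prec_1\text{-earliest vertex }v\text{ such that }w\in A(v).$$

Let $\prec$ be any ordering in which $\omega(w)\prec_1\omega(w')$ implies $w\prec w'$. From now on, "rising" refers to $\prec$.

For each $w$, fix a path $J_w$ from $w$ to $\omega(w)$, of length at most $R$, on which $w$ is $\prec_0$-earliest. The definitions give two facts.

**(F1)** If $z$ lies on $J_w$, then $w\in A(z)$.

**(F2)** If a rising path leads from $x$ to $w$, then $\omega(w)\preceq_1\omega(x)\preceq_1x$. Hence $\phi_t(\omega(w))\ge\phi_t(x)$. If in addition $x\in A(\omega(w))$, then $\omega(w)=\omega(x)$.

**Claim 6.2.** *For $0\le j\le R$, let $N_j(i)$ be the maximum, over $x$, of the number of rising paths of length $i$ from $x$ whose end $w$ satisfies $\operatorname{dist}(x,\omega(w))\le j$. Then $N_j(i)\le C(i+1)^j\kappa^i$.*

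**Claim 6.3.** *The $(u,\ell)$-pairs in which $P$ and $Q$ are disjoint have total weight at most $C\phi_t(u)$.*

*Proof of Theorem 3.1.* Split the sum in $B_i$ according to whether $\operatorname{dist}(x,\omega(w))>R$. By (6.1) and Claim 6.2,

$$B_i\le\eta\,r_i+C(i+1)^Rq^i.$$

By (F2), the weight of all $(u,\ell)$-pairs is at least $\phi_t(u)$ times the weight of the rising paths of length $\ell$ from $u$. Lemma 6.1 and Claim 6.3 now give

$$r_\ell\le s_\ell,\qquad\text{where }s_\ell=C+\eta\sum_{i=0}^\ell r_i.$$

Since $s_\ell-s_{\ell-1}=\eta r_\ell\le\eta s_\ell$, we get $r_\ell\le C(1-\eta)^{-\ell-1}$. So the number of rising paths of length $\ell$ from any vertex is at most $t^{-\ell}r_\ell\le\hat K\hat\kappa^\ell$. $\square$

*Proof of Claim 6.2.* Let $P$ be one of the paths counted, from $x$ to $w$. Let $Q$ be a shortest path from $\omega(w)$ to $x$, and let $y$ be the $\prec_0$-earliest vertex of $Q$. Then $y\in A(x)\cap A(\omega(w))$.

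Suppose that $y=x$. By (F2), $\omega(w)=\omega(x)$, so $w\in A(\omega(x))$. By (1.1) there are at most $mK\kappa^i$ such paths $P$. For $j=0$ this is the only case.

Suppose that $y\ne x$. The walk that follows $J_w$ and then $Q[\omega(w),y]$ starts on $P$ and has length at most $2R$. Let $z$ be the vertex of its last visit to $P$, and let $i'$ be the length of $P[x,z]$. Erasing the loops from the rest of the walk extends $P[x,z]$ to a path from $x$ to $y\in A(x)$, of length between $i'$ and $i'+2R$. So there are at most $m(2R+1)K\kappa^{i'+2R}$ choices for $P[x,z]$.

It remains to choose the rising path $P[z,w]$. If $z$ lies on $J_w$, then $w\in A(z)$ by (F1). Otherwise $z$ lies on $Q[\omega(w),y]$, and so $\operatorname{dist}(z,\omega(w))\le j-1$. Altogether,

$$N_j(i)\le mK\kappa^i+\sum_{i'=0}^iC\kappa^{i'}\Big(mK\kappa^{i-i'}+N_{j-1}(i-i')\Big).$$

Induction on $j$ completes the proof. $\square$

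*Proof of Claim 6.3.* The path $J_w$ starts on $P$ and ends on $Q$. Let $x$ be its last vertex on $P$, and let $y$ be its first vertex on $Q$ after $x$. Joining $P[u,x]$, $J_w[x,y]$ and $Q[y,\cdot]$ gives a path $P^*$ from $u$. The weight of the pair is at most $t^{-R}$ times the product of the weights of $P^*$, $P[x,w]$ and $Q[\omega(w),y]$. These three paths determine the pair.

Fix $P^*$ and the length $i$ of $P[x,w]$. This fixes $x$. By (F1), $w\in A(x)$, so the choices of $P[x,w]$ have total weight at most $mKq^i$. Given $w$, there are at most $R+1$ choices of $y$. For each of them, the choices of $Q[\omega(w),y]$ have total weight at most $K/(1-q)$. Summing over $i$ and $P^*$ proves the claim. $\square$

## 7. The potential function

Fix $\bar\lambda>0$. For real $b\ge0$, let $x_b\in(0,1)$ be the solution of $x=\bar\lambda(1-x)^{b+1}$. For $s\in(1,2]$, put $s'=s/(s-1)$ and

$$\delta_s=\sup_{b\ge0}b^{s-1}x_b^s,\qquad\psi(x)=x\,h(x)^{-1/s'}.$$

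Since $h(x)\ge x$, we have $\psi(x)\le x^{1/s}\le\sqrt x$.

**Lemma 7.1 (Contraction).** *Let $\delta>\delta_s$. There are $\eta,C>0$, depending only on $\bar\lambda,s,\delta$, such that the following holds. Take any node $o$, and any numbers $y_a\ge0$ indexed by its descendants at depth $\ell$. Put*

$$\Sigma=\sum_{|a|=\ell}W(a)e^{\eta\Lambda(a)}y_a,\qquad\Xi=\Big(\delta^\ell\sum_{|a|=\ell}(\sqrt{p_a}\,y_a)^s\Big)^{1/s}.$$

*Then (a) $\psi(p_o)\Sigma\le\Xi$, and (b) $\sqrt{p_o}\,\Sigma\le C\sqrt{\lambda_{v_o}}\,\Xi$ if $\ell\ge1$.*

*Proof.* For a node $a$, let $b=L_a/h(p_a)$. By (5.2), $p_a\le\bar\lambda(1-p_a)^{b+1}$, so $p_a\le x_b$. Hence

$$\psi(p_a)L_a^{1/s'}=p_a\,b^{1/s'}\le\delta_s^{1/s}.\tag{7.1}$$

For $\eta\le1/4$, (5.2) also gives

$$\psi(p_a)L_a^{1/s'}e^{\eta L_a}\le\sqrt{p_a}\,L_a^{1/s'}e^{\eta L_a}\le\sqrt{\lambda_{v_a}}\,L_a^{1/s'}e^{-L_a/4}.\tag{7.2}$$

The right side of (7.2) is at most $\delta^{1/s}$ once $L_a$ exceeds a constant $L_0$. Choose $\eta\in(0,1/4]$ with $e^{s\eta L_0}\delta_s\le\delta$. Then (7.1) and (7.2) show that $\psi(p_a)L_a^{1/s'}e^{\eta L_a}\le\delta^{1/s}$ for every node.

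Put $X_a=y_a$ at depth $\ell$. At smaller depths put $X_a=e^{\eta L_a}\sum_cp_cX_c$, where $c$ runs over the children of $a$. Then $X_o=\Sigma$. Since $p_c=h(p_c)^{1/s'}\psi(p_c)$, Hölder's inequality gives

$$X_a\le e^{\eta L_a}L_a^{1/s'}\Big(\sum_c(\psi(p_c)X_c)^s\Big)^{1/s}.\tag{7.3}$$

Therefore $(\psi(p_a)X_a)^s\le\delta\sum_c(\psi(p_c)X_c)^s$. Iterating, and using $\psi(x)\le\sqrt x$ at depth $\ell$, proves (a). For (b), apply (7.3) and (7.2) at $o$, and then (a) at its children. $\square$

**Lemma 7.2 (Choice of exponent).** *If $\bar\lambda<\lambda_c(\kappa,d)$, there is $s\in(1,2]$ with $\delta_s\,\kappa^{s/2}d^{1-s/2}<1$. For $d=\infty$ we have $s=2$, and the inequality means $\delta_2\kappa<1$.*

*Proof.* The function $x/(1-x)^{b+1}$ is increasing. For $b>1/\kappa$, its value at $x=(\kappa b)^{-1/2}$ is the expression inside (1.3). For such $b$,

$$x_b\sqrt{\kappa b}<1\iff\bar\lambda<\frac{(\kappa b)^{b/2}}{(\sqrt{\kappa b}-1)^{b+1}}.\tag{7.4}$$

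The left inequality is automatic for $b\le1/\kappa$. So it holds for all real $b\in[0,d]$.

Differentiating $\log x_b+(b+1)h(x_b)=\log\bar\lambda$ gives

$$\alpha(b):=-\frac{\mathrm d\log x_b}{\mathrm d\log b}=\frac{bx_b}{1+bx_b}\cdot\frac{(1-x_b)h(x_b)}{x_b}.\tag{7.5}$$

The second factor equals $1-\sum_{j\ge1}x_b^j/(j(j+1))$, so it lies in $(0,1)$. Thus $0<\alpha<1$, which means that $x_b$ decreases and $bx_b$ increases with $b$. So both factors increase. The equation for $x_b$ shows that $x_b\to0$ and $bx_b\to\infty$ as $b\to\infty$. Hence $\alpha$ increases from $0$ to $1$.

Define $s$ by $1/s'=\min\{\alpha(d),1/2\}$, with $\alpha(\infty)=1$. The function $b^{1/s'}x_b$ is maximised at the point $b_*\le d$ where $\alpha(b_*)=1/s'$. Either $s=2$ or $b_*=d$. In both cases,

$$\big(\delta_s\,\kappa^{s/2}d^{1-s/2}\big)^{1/s}=x_{b_*}\sqrt{\kappa b_*}<1.\qquad\square$$

## 8. Proof of Theorem 3.2 – SI with orderings & potentials

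Let $\bar\lambda=(1-\varepsilon)\lambda_c(\kappa,d)$, and take $s$ from Lemma 7.2. Choose $\delta>\delta_s$ and $\hat\kappa>\kappa$ such that

$$\gamma:=\delta\,\hat\kappa^{s/2}d^{1-s/2}<1.$$

Use the ordering of Theorem 3.1. The Riesz–Thorin theorem gives

$$\|M_\ell\|_{2/s}\le\|M_\ell\|_1^{s/2}\|M_\ell\|_\infty^{1-s/2}\qquad\text{and}\qquad\|M_\ell\|_{2/s}\le\|M_\ell\|_1^{s-1}\|M_\ell\|_2^{2-s}.$$

We use the first inequality under (1.2) and the second under (1.4). For $s=2$, neither is needed. Together with (3.1), in each case we get

$$\delta^\ell\|M_\ell\|_{2/s}\le C\gamma^\ell.\tag{8.1}$$

In the tree rooted at $(U^v,v)$, at most $M_\ell(v,u)$ nodes $a$ at depth $\ell$ have $v_a=u$. Apply (5.3), and then Lemma 7.1(b) with $y_a=|f(v_a)|$. For every outcome of $U^v$,

$$D(v)\le C\sum_{\ell\ge0}\Big(\delta^\ell\,(M_\ell|f|^s)(v)\Big)^{1/s},$$

where powers of vectors are taken entrywise. We also have

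$$\big\|(M_\ell|f|^s)^{1/s}\big\|_2=\big\|M_\ell|f|^s\big\|_{2/s}^{1/s}\le\|M_\ell\|_{2/s}^{1/s}\,\|f\|_2.$$

By (8.1) and the triangle inequality, $\|D\|_2\le C\|f\|_2\sum_\ell\gamma^{\ell/s}$. The theorem now follows from (5.5). $\square$

## 9. Proof of Theorem 3.3 – SI with unbounded degrees

Let $\bar\lambda=(1-\varepsilon)\lambda_c(\kappa,\infty)$ and $s=2$. By Lemma 7.2, we can choose $\delta>\delta_2$, $\hat\kappa>\kappa$ and $\xi>0$ such that

$$\gamma:=\delta\hat\kappa e^{2\xi}<1.$$

Take $\eta$ from Lemma 7.1 and the ordering from Theorem 3.1. Let $R$ be an integer to be fixed below, and put $m=\hat K\sum_{i=0}^R\hat\kappa^i$. In this section, $C$ denotes constants that depend only on $K,\kappa,\varepsilon$ and $R$.

Consider the tree rooted at a node $o$. Say that a node $a$ *sees* $u$ if $G[U_a]$ contains a rising path of length at most $R$ from $v_a$ to $u$. Let $F_a$ be the set of vertices that are seen by $a$ and by none of its proper ancestors. Then $|F_a|\le m$.

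**Proposition 9.1.** *There is a choice of $R=R(K,\kappa,\varepsilon)$ such that, for every node $a$ and every $u\in F_a$,*

$$p(U_a,u)\le C\,e^{2\xi|a|+2\eta\Lambda(a)}\,p(U_o,u).$$

We prove the proposition in Section 9.1.

*Proof of Theorem 3.3.* Let $o=(U^v,v)$. Every node $a$ sees $v_a$, so the indicator in (5.2) vanishes at the nodes that do not see $u$. Applying (5.2) until $u$ is first seen, we get

$$\mathcal I_o(u)=\sum_{a:\,u\in F_a}(-1)^{|a|}W(a)\,\mathcal I_a(u).$$

Hence $D(v)\le\sum_\ell D_\ell(v)$, where

$$D_\ell(v)=\sqrt{p_o}\sum_{|a|=\ell}W(a)\sum_{u\in F_a}|f(u)\mathcal I_a(u)|,$$

and $D_\ell(v)=0$ if $v\notin U^v$. Put $\mathcal N=\sum_up(U,u)f(u)^2$. Since $v$ is the earliest vertex of $U^v$, we have $F_o=\{v\}$. By (5.4),

$$\sum_v\mathbb E\,D_0(v)^2\le\mathcal N.\tag{9.1}$$

Let $\ell\ge1$. Under $\mu_{U_a}$, the indicators of $v_a\in\sigma$ and $u\in\sigma$ have covariance $p_a(1-p_a)\mathcal I_a(u)$. The Cauchy–Schwarz inequality therefore gives $p_a\mathcal I_a(u)^2\le(1+\bar\lambda)p(U_a,u)$. Put

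$$y_a=e^{-\eta\Lambda(a)}\sum_{u\in F_a}|f(u)\mathcal I_a(u)|.$$

By Proposition 9.1 and $|F_a|\le m$,

$$p_ay_a^2\le Ce^{2\xi\ell}\sum_{u\in F_a}p(U^v,u)f(u)^2.$$

If $u\in F_a$, then the path of $a$ extends inside $U_a$, by at most $R$ steps, to a path from $v$ to $u$ in $G[U^v]$. So at most $\sum_{i=0}^RM_{\ell+i}(v,u)$ nodes at depth $\ell$ have $u\in F_a$. Lemma 7.1(b) gives

$$D_\ell(v)^2\le C\lambda\,\delta^\ell e^{2\xi\ell}\sum_u\sum_{i=0}^RM_{\ell+i}(v,u)\,p(U^v,u)f(u)^2.$$

Take expectations using (5.4), and sum over $v$ using (3.1). This yields

$$\sum_v\mathbb E\,D_\ell(v)^2\le C\lambda\gamma^\ell\mathcal N.\tag{9.2}$$

By (5.5), (9.1), (9.2) and Minkowski's inequality, the standard deviation of $\langle f,\sigma\rangle$ is at most $(1+C\sqrt\lambda)\sqrt{\mathcal N}$. Squaring and using $\lambda\le\bar\lambda$ proves the theorem. $\square$

### 9.1. Proof of Proposition 9.1

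Let $\ell=|a|$, and let $o=a_0,\dots,a_\ell=a$ be the branch of $a$. Let $A$ be the set of ends of the rising paths in $G$ from $u$ of length at most $R$. Then $u\in A$ and $|A|\le m$. Put $Y=U_o\setminus A$ and $X=Y\setminus U_a$.

For $\tau\in[0,1]$, let $Z_\tau$ denote partition functions in which the fugacities on $N(u)$ are multiplied by $\tau$. Define

$$\Phi(\tau)=\log\frac{Z_\tau(Y)}{Z_\tau(Y\setminus X)}\ \ge0.$$

By (5.1), deleting $A$ changes any partition function by a factor of at most $(1+\bar\lambda)^m$. Since $p(U',u)=\lambda Z(U'\setminus N[u])/Z(U')$ whenever $u\in U'$, we get

$$p(U_a,u)\le Ce^{\Phi(1)-\Phi(0)}\,p(U_o,u).\tag{9.3}$$

Applying (5.1) to each deletion along the branch gives

$$\Phi(1)\le\log\frac{Z(U_o)}{Z(U_a)}+C\le\Lambda(a)+\ell\log(1+\bar\lambda)+C.\tag{9.4}$$

If $X$ is empty, (9.3) proves the proposition. So assume that $X\neq\emptyset$, in which case $\Phi(\tau)>0$ for $\tau>0$.

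*The derivative of $\Phi$.* List $X$ as $x_1,x_2,\dots$ in the order of deletion along the branch. Consider the nodes $c_i=(Y\setminus\{x_1,\dots,x_{i-1}\},x_i)$, with the fugacities modified by $\tau>0$. The quantity $\tau\Phi'(\tau)$ is the expected number of occupied vertices of $N(u)$ in the model on $Y$, minus the same expectation on $Y\setminus X$. So (5.1) gives

$$\Phi(\tau)=\sum_ih(p_{c_i}),\qquad\tau\Phi'(\tau)=\sum_ip_{c_i}I_i,\qquad\text{where }I_i=\sum_{w\in N(u)}\mathcal I_{c_i}(w).$$

Let $n_{i,k}$ be the number of paths of length $k$ in $G[U_{c_i}]$ that start at $x_i$ and end in $N(u)$. A node whose vertex is in $N(u)$ has marginal at most $\tau\bar\lambda$. By (5.3) and Lemma 7.1(a),

$$\psi(p_{c_i})|I_i|\le\sum_k(\tau\bar\lambda\,\delta^kn_{i,k})^{1/2}.$$

Recall that $x=h(x)^{1/2}\psi(x)$. The Cauchy–Schwarz and Minkowski inequalities now give

$$|\Phi'(\tau)|\le\Gamma\sqrt{\Phi(\tau)/\tau},\qquad\text{where }\Gamma=\sum_k\Big(\bar\lambda\,\delta^k\sum_in_{i,k}\Big)^{1/2}.\tag{9.5}$$

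*Bounding $\Gamma$.* Suppose that $x_i$ is deleted in passing from $a_j$ to $a_{j+1}$. Then $x_i$ is either $v_{a_j}$, or a neighbour of $v_{a_j}$ that is deleted after it. Take a path counted by $n_{i,k}$. Append $u$, and prepend $v_{a_j}$ if $x_i\ne v_{a_j}$. The result is a path $P$ in $G[U_{a_j}]$ from $v_{a_j}$ to $u$. It has length $k+1$ or $k+2$, and none of its inner vertices is in $A$. By (1.1), each $j$ contributes at most $2K\kappa^{k+2}$ to $\sum_in_{i,k}$.

Suppose further that $k+2\le R$ and $v_{a_j}\notin A$. The earliest vertex of $P$ belongs to $A$, by the definition of $A$, so it must be $u$. Then $P$ is rising and $a_j$ sees $u$, which contradicts $u\in F_a$. So for $k+2\le R$, at most $m$ values of $j$ contribute. We conclude that

$$\sum_in_{i,k}\le2K\kappa^{k+2}\big(m+\ell\cdot\mathbf 1\{k+2>R\}\big).$$

Since $\delta\kappa<1$, there is a constant $C_0$, independent of $R$, such that

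$$\Gamma^2\le C_0\big(m+(\delta\kappa)^R\ell\big).\tag{9.6}$$

*Conclusion.* Integrating (9.5) gives $|\sqrt{\Phi(1)}-\sqrt{\Phi(0)}|\le\Gamma$. Hence, for any $\zeta>0$,

$$\Phi(1)-\Phi(0)\le2\Gamma\sqrt{\Phi(1)}\le\zeta\Phi(1)+\Gamma^2/\zeta.$$

Choose $\zeta\le2\eta$ with $\zeta\log(1+\bar\lambda)\le\xi$. Then choose $R$ with $C_0(\delta\kappa)^R\le\zeta\xi$. By (9.4) and (9.6),

$$\Phi(1)-\Phi(0)\le2\eta\Lambda(a)+2\xi\ell+C.$$

Substituting this into (9.3) proves the proposition. $\square$

## 10. Proof of the mixing results in Section 1

### 10.1. Proof of Theorem 1.1

For $\lambda\le1/(2\Delta)$, path coupling [2] gives mixing time $O(n\log n)$. So assume that $1/(2\Delta)<\lambda\le(1-\varepsilon)\lambda_c(\kappa,d)$.

Under any pinning, the spins that are not determined follow $\mu_U$ for some $U\subseteq V$. For $v\in U$,

$$\lambda(1+\lambda)^{-\Delta-1}\le p(U,v)\le\lambda/(1+\lambda).$$

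So the marginals are bounded away from $0$ and $1$. The influence matrix on $U$ is obtained from the covariance matrix by dividing row $v$ by $p(U,v)(1-p(U,v))$. By Theorem 3.2, its eigenvalues are bounded. Theorem 5.1 completes the proof. $\square$

### 10.2. Proofs of Theorem 1.3 and Corollary 1.5

Theorem 3.3 applies to every fugacity $\theta\lambda$, for $\theta\in(0,1]$, with the same constant $C$. So the hypothesis of Theorem 5.2 holds with $A=C\sqrt\lambda$, which proves Theorem 1.3.

For the corollary, apply Theorems 1.1 and 1.3 with $K=1$, $\kappa=4$ and $d=\infty$. Their hypotheses hold by Propositions 1.2(c) and 1.4(b). $\square$

### 10.3. Proof of Theorem 1.6

Put $\vartheta=|\beta-1|/(\beta+1)$. Under any pinning, the influence of $v$ on $u$ is a sum, over the paths from $v$ to $u$, of products of edge weights of modulus at most $\vartheta$; see [5] and [7, Section 5.6]. So the spectral radius of the influence matrix is at most $\sum_\ell\vartheta^\ell\|S_\ell\|_2$.

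Choose $\hat\kappa>\kappa$ with $(1-\varepsilon)\sqrt{\hat\kappa/\kappa}<1$, and take the ordering of Theorem 3.1. Cutting each path at its earliest vertex gives $S_\ell\le\sum_{j=0}^\ell M_j^{\mathsf T}M_{\ell-j}$ entrywise. By (3.1) and (1.2),

$$\|M_j\|_2^2\le\|M_j\|_1\|M_j\|_\infty\le K\hat K(\hat\kappa d)^j.$$

Hence $\|S_\ell\|_2\le K\hat K(\ell+1)(\hat\kappa d)^{\ell/2}$, and the series is bounded by a constant. The marginals are bounded below in terms of $\Delta,\varepsilon,\lambda$, so Theorem 5.1 applies. $\square$

## Appendix A. Remaining proofs

### A.1. Proof of Proposition 1.2

(a) Taking $b=d$ in (1.3) gives $\lambda_c(d,d)\le\lambda_c(d)$. Conversely, let $\bar\lambda<\lambda_c(d)$, so that $dx_d<1$. By (7.5), $\alpha(b)\le\alpha(d)<1/2$ for $b\le d$. Thus $x_b\sqrt b$ increases on $(0,d]$, and $x_b\sqrt{db}\le dx_d<1$. By (7.4), $\bar\lambda\le\lambda_c(d,d)$.

For $\kappa<d$, the infimum in (1.3) is attained, because the expression tends to infinity as $b\downarrow1/\kappa$. For fixed $b$, the expression is strictly decreasing in $\kappa$. So $\lambda_c(\kappa,d)>\lambda_c(d,d)$.

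(b), (c) The definition gives $\lambda_c(\kappa,d)\ge\lambda_c(\kappa,\infty)$, and $\lambda_c(\kappa,\infty)\le\lambda_c(\kappa)$ for $\kappa>1$. Put $x=(\kappa b)^{-1/2}$, $c_1=1+\frac1{3\kappa}$ and $c_2=\frac12+\frac1{4\kappa}$. The logarithm of the expression in (1.3) is

$$\log x+\Big(1+\frac1{\kappa x^2}\Big)h(x)\ \ge\ \log x+\frac1{\kappa x}+\frac1{2\kappa}+c_1x+c_2x^2.$$

The first two terms on the right add up to at least $1-\log\kappa$, so $\lambda_c(\kappa,\infty)\ge e/\kappa$.

Now let $y=1/(\kappa+1)$. Use $\log x\ge\log y+1-y/x$ and $x^2\ge2yx-y^2$, and then minimise over $x$. This gives

$$\log\lambda_c(\kappa,\infty)\ge\log y+1+\frac1{2\kappa}-c_2y^2+2\sqrt{(c_1+2c_2y)\,y/\kappa}.$$

The right side exceeds $2.66>\log14$ for $\kappa=1$, and it exceeds $0.004$ for $\kappa=4$. For large $\kappa$ it equals $1-\log\kappa+\frac3{2\kappa}+O(\kappa^{-2})$, and so does $\log\lambda_c(\kappa)$. $\square$

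### A.2. Proof of Proposition 1.4

(a) Let $0<t<1/r$, and give a walk of length $j$ the weight $t^j$. Let $\phi(w)<\infty$ be the total weight of the non-backtracking walks from $w$. For $z\in N(w)$, let $\chi(z,w)$ be the weight of those that do not begin with a step to $z$. Then

$$\phi(w)=\chi(z,w)+t\chi(w,z).$$

If $\phi(w)\ge\phi(z)$, it follows that $\chi(z,w)\ge\chi(w,z)$, and hence $\chi(z,w)\ge\phi(w)/2$.

Suppose that $m$ paths of length $j$ from $u$ end at a vertex where $\phi$ is largest along the path. Extending them by non-backtracking walks shows that $\phi(u)\ge mt^j\phi(u)/2$, so $m\le2t^{-j}$. A path from $u$ to $v$ splits, at a maximum of $\phi$, into one such path from $u$ and one from $v$. So $\pi(u,v,\ell)\le4(\ell+1)t^{-\ell}$. Let $t\uparrow1/r$.

(b) Place the vertices on a circle so that the edges are non-crossing chords. Let $g(u,v)=\sum_\ell4^{-\ell}\pi(u,v,\ell)$. We show by induction on the number of vertices that $g(u,v)\le1$, and that $g(u,v)\le1/2$ if $u\ne v$ are consecutive on the circle. Clearly $g(u,u)=1$.

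Distinct vertices $u,v$ cut the circle into two open arcs. Add $v$ to one of them. If $u,v$ are consecutive, do this so that the other arc contains no vertex. It suffices to show that the paths whose second vertex is on a given arc contribute at most $1/2$.

Let $x_1,x_2,\dots$ be the neighbours of $u$ on that arc, listed from $v$ towards $u$. A path to $v$ that starts with $u,x_i$ cannot cross the chords $ux_j$. So it visits $x_{i-1},\dots,x_1$ in this order, and between $x_j$ and $x_{j-1}$ it stays on the sub-arc that joins them. In the graph induced by that sub-arc, $x_j$ and $x_{j-1}$ are consecutive. The final part, from $x_1$ to $v$, lies in $G-u$. By induction, the arc contributes at most $\frac14\sum_{i\ge1}2^{-(i-1)}=\frac12$. $\square$
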